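# The Exact Range of Local Superlinear Convergence of the Quasi-Gauss-Newton Method with the Convex Update

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kim and Tewarson stated that their Quasi-Gauss-Newton method, based on a convex combination of two secant updates, converges superlinearly. We determine exactly when this is true. Given a nonsingular $n\times n$ matrix $J$, the method is locally Q-superlinearly convergent for all systems whose Jacobian is Lipschitz at the root and equals $J$ there if and only if $n=1$, or $n=2$ and the condition number of $J$ is less than $\kappa_*\approx4.31$. The planar result follows from a convergence criterion for arbitrary smooth rank-one secant updates in two variables. Capping the weight of the combination by a multiple of the residual ratio restores local superlinear convergence in every dimension. For $n\ge3$, the order of this cap cannot be improved.

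## 1. INTRODUCTION

We are concerned with computing a root $x^*$ of
$$f(x)=0,\qquad f:R^n\to R^n.$$
Throughout, $f$ is continuously differentiable near $x^*$, the matrix $J=f'(x^*)$ is nonsingular, and
$$\|f'(x)-J\|\le\gamma\|x-x^*\|\quad\text{near }x^*. \tag{1}$$
Norms are Euclidean or spectral unless marked otherwise.

The Quasi-Gauss-Newton method of Wang and Tewarson [1] obtains its step from
$$B^\top Bs=-B^\top f(x), \tag{2}$$
where $B$ approximates the Jacobian. For nonsingular $B$, this is equivalent to $Bs=-f(x)$.

### Jacobian Approximations

A rank-one secant update has the form
$$B_+=B+f(x+s)z^\top,\qquad z\cdot s=1. \tag{3}$$
Broyden [2] takes $z=s/\|s\|^2$. Kim and Tewarson [3,4] take
$$z=(1-\mu)\frac{s}{\|s\|^2}+\mu\frac{Ms}{s\cdot Ms},\qquad M=B^\top B, \tag{4}$$
with the weight
$$\mu=\hat\mu(B,s)=\frac{(s\cdot Ms)^2}{\|s\|^2\|Ms\|^2}. \tag{5}$$
We call (3)–(5) the *convex update*.

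For Broyden's update, local superlinear convergence is due to Broyden, Dennis and Moré [5]. Gay [6] proved $2n$-step quadratic convergence, and Lin, Ye and Zhang [7] obtained bounds of the form $(C/\sqrt k)^k$.

Superlinear convergence of the convex update is asserted in [4, Theorem 3.7]. The proof uses $\|I-sz^\top\|=1$. However, $I-sz^\top$ is an oblique projection, and for $n\ge2$ its norm is $(1+\hat\mu-\hat\mu^2)^{1/2}$. The argument therefore does not establish bounded deterioration, and the nonlinear results just cited do not cover this update. We know of no later work that settles the question.

We prove the following, under (1).

* For $n=2$, the assertion of [4] holds for all $f$ with $f'(x^*)=J$ exactly when $\|J\|\|J^{-1}\|<\kappa_*$ (Theorem 3.8). Here $\kappa_*>1$ is defined by
$$\left(\kappa_*+\frac1{\kappa_*}\right)^2=\min_{y>1}\frac{(3y^2+3y-1)^2}{y(y-1)(2y+3)},\qquad \kappa_*\approx4.31. \tag{6}$$
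The positive part comes from a criterion for all smooth planar updates (Theorem 3.5).
* For $n\ge3$, the assertion fails for every nonsingular $J$. There is a $C^\infty$ map on which arbitrarily accurate initial data can produce unbounded iterates (Theorem 3.11).
* For every $n$ and every fixed $K\ge0$, the weight $\min\{\hat\mu,\,K\|f(x+s)\|/\|f(x)\|\}$ gives local superlinear convergence (Theorem 3.3). For $n\ge3$, no continuous cap that vanishes more slowly with the residual ratio works for all problems (Theorem 3.12).

In every convergent case, we also obtain a bound of the form $(C/\sqrt k)^k$ and $2n$-step quadratic convergence.

Building a function around a prescribed run is a familiar technique for the BFGS method; see Dai [8]. Our interpolation by disjoint smooth bumps is of the kind used by Liu, Li and Wen [9]. Here the run is assembled backwards from terminating runs on a linear system.

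## 2. QUASI-GAUSS-NEWTON METHODS

A *rule* is a continuous function $z(B,s,q)$, defined for nonsingular $B$, $s\ne0$ and $q\ge0$, which is Lipschitz in $B$ on compact sets and satisfies
$$z(B,s,q)\cdot s=1,\qquad z(B,\alpha s,q)=\alpha^{-1}z(B,s,q)\quad(\alpha\ne0).$$
It is *smooth* if it is $C^\infty$ and independent of $q$; we then write $z(B,s)$. The convex update has a smooth rule.

ALGORITHM 2.1. Given $x_0$ and $B_0$, do for $k=0,1,\dots$, while $f(x_k)\neq0$:
$$\begin{aligned}
&\text{Solve } B_k^\top B_ks_k=-B_k^\top f(x_k),\\
&x_{k+1}:=x_k+s_k,\\
&q_k:=\|f(x_{k+1})\|/\|f(x_k)\|,\\
&z_k:=z(B_k,s_k,q_k),\\
&B_{k+1}:=B_k+f(x_{k+1})z_k^\top .
\end{aligned}$$

Arithmetic is exact. Put
$$e_k=\|x_k-x^*\|,\qquad E_k=J^{-1}B_k-I,\qquad \eta=e_0+\|E_0\|.$$
A rule is *locally superlinear at $J$* if, for every $f$ satisfying (1), all runs with sufficiently small $\eta$ have nonsingular matrices and either reach $x^*$ or satisfy $e_{k+1}/e_k\to0$.

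Our positive theorems give more, namely
$$\|E_k\|\le C\eta,\qquad \sum_k\left(\frac{e_{k+1}}{e_k}\right)^2\le C^2\eta^2,\qquad e_{k+2n}\le Ce_k^2. \tag{7}$$
Here $C$ depends only on $f$ and the rule, and terms after termination are zero. The arithmetic-geometric mean inequality turns the second estimate into $e_k\le(C\eta/\sqrt k)^ke_0$. The third gives R-order at least $2^{1/(2n)}$.

An infinite run is *recurrent* if $\liminf(e_k+\|E_k\|)=0$. Every tail of a run is a run. Hence one recurrent run that does not converge Q-superlinearly shows that the rule is not locally superlinear at $J$.

### A Method Using a Capped Update

A *cap* is a continuous function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. The *capped rule* is (4) with
$$\mu=\min\{\hat\mu(B,s),\omega(q)\}. \tag{8}$$
For $\omega=0$, this is Broyden's rule. For $\omega(q)=Kq$ with $K>0$, it agrees with the convex update at every step with $q_k\ge1/K$.

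With $f_+=f(x+s)$ and $b=B^\top f_++\frac12\|f_+\|^2z$, any update (3) satisfies
$$B_+^\top B_+=B^\top B+\tfrac12(b+z)(b+z)^\top-\tfrac12(b-z)(b-z)^\top .$$
Thus, as in [1,4], the $LDL^\top$ factors needed in (2) can be updated in $O(n^2)$ operations by the method of [10].

For a unit vector $s=p$, formula (4) reads $z=p+\mu\tau$, where $\tau=Mp/(p\cdot Mp)-p$. We have $\tau\perp p$ and $\|\tau\|^2=1/\hat\mu-1$. Consequently, for both (5) and (8),
$$\|\mu\tau\|^2\le\hat\mu(1-\hat\mu)\le\tfrac14. \tag{9}$$

## 3. CONVERGENCE ANALYSIS

We take $x^*=0$ and write $F=J^{-1}f$. The positive constants $c,C$ may change from line to line. Write $s_k=\sigma_kp_k$, where $\|p_k\|=1$ and $\sigma_k$ may have either sign, and set
$$\zeta_k=\sigma_kz_k,\qquad r_k=\frac{F(x_{k+1})-F(x_k)-s_k}{\sigma_k},\qquad a_k=\frac{F(x_{k+1})}{\sigma_k}.$$
Since $(I+E_k)s_k=-F(x_k)$,
$$a_k=r_k-E_kp_k,\qquad E_{k+1}=E_k+a_k\zeta_k^\top,\qquad E_{k+1}p_k=r_k. \tag{10}$$

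LEMMA 3.1. *For any rule, if $e_k>0$ and $e_k+\|E_k\|$ is sufficiently small, then $B_k$ is nonsingular and*
$$e_{k+1}\le e_k/2,\qquad\|r_k\|\le Ce_k,\qquad\|\zeta_k\|\le C.$$
*Moreover, $e_{k+1}/e_k$, $q_k$ and $\|a_k\|$ are bounded by constant multiples of one another.*

PROOF. By (1), $F(x)=x+O(\|x\|^2)$. Hence $e_{k+1}\le C(\|E_k\|+e_k)e_k\le e_k/2$, and $e_k/2\le|\sigma_k|\le3e_k/2$. This also proves the last assertion. Integrating (1) along the step bounds $r_k$, and continuity of the rule bounds $\zeta_k$. ∎

The next lemma adapts Gay's comparison argument. We use his termination theorem [6]: on a nonsingular linear system of order $n$, any iteration with full steps, updates of the form (3) and nonsingular matrices reaches the solution within $2n$ steps.

LEMMA 3.2. *Suppose that all runs with small $\eta$ satisfy $\|E_k\|\le C\eta$ and $\sum\|a_k\|^2\le C\eta^2$. Then (7) holds for small $\eta$.*

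PROOF. By Lemma 3.1, only the last estimate needs proof. The constants below are uniform along the run, so we take $k=0$. Suppose that $e_{2n}>Le_0^2$, with $L$ large. Then $e_j>Le_0^2$ for all $j\le2n$.

Start a run on the linear map $x\mapsto Jx$ from $(x_0,B_0)$, mark it with tildes, and use the update vectors $z_j/(z_j\cdot\tilde s_j)$. We claim that, up to step $2n$ or its termination, it is well defined and
$$\|x_j-\tilde x_j\|+e_j\|E_j-\tilde E_j\|\le C_je_0^2,$$
with $C_j$ independent of large $L$.

If this holds at $j$, then $\|E_j-\tilde E_j\|\le C_j/L$, so $I+\tilde E_j$ has a bounded inverse. Subtracting the step equations gives $\|s_j-\tilde s_j\|\le Ce_0^2$. As $\|z_j\|\le C/e_j$, we get $z_j\cdot\tilde s_j=1+O(e_0^2/e_j)\ge1/2$. Now (10) gives
$$\|E_{j+1}-\tilde E_{j+1}\|\le C(e_0^2/e_j+e_j)\le Ce_0^2/e_j,$$
which proves the claim at $j+1$.

By Gay's theorem, $\tilde x_j=0$ for some $j\le2n$. Then $e_j\le C_je_0^2$, a contradiction for large $L$. ∎

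### Convergence of the Capped Method

We use the Frobenius norm argument of [5]. The cap makes the oblique term small enough to be absorbed.

THEOREM 3.3. *Let $n\ge1$, let $f$ satisfy (1), and suppose that $\omega(q)=O(q)$ as $q\to0$. Then the capped method satisfies (7) for all sufficiently small $\eta$.*

PROOF. Suppose that $e_k+\|E_k\|$ is small, and write $\zeta_k=p_k+\mu_k\tau_k$. Lemma 3.1 gives $\|\mu_k\tau_k\|\le Cq_k\le C\|a_k\|$, and (9) gives $\|\zeta_k\|^2\le5/4$. By (10),
$$\begin{aligned}
\|E_{k+1}\|_F^2-\|E_k\|_F^2&=2a_k\cdot(r_k-a_k)+2\mu_k\,a_k\cdot E_k\tau_k+\|a_k\|^2\|\zeta_k\|^2\\
&\le-\left(\tfrac34-C\|E_k\|\right)\|a_k\|^2+2a_k\cdot r_k\\
&\le-\tfrac14\|a_k\|^2+4\|r_k\|^2.
\end{aligned}$$
By induction, $e_k\le2^{-k}e_0$ and
$$\|E_k\|_F^2+\tfrac14\sum_{j<k}\|a_j\|^2\le\|E_0\|_F^2+Ce_0^2.$$
In particular, the smallness assumption persists. Apply Lemma 3.2. ∎

For $n=1$, all rules coincide, so this theorem also covers the convex update in one variable.

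### Convergence in the Plane

Let $n=2$, and let the rule be smooth. Put $p(\varphi)=(\cos\varphi,\sin\varphi)^\top$ and $p^\perp(\varphi)=p(\varphi+\pi/2)$. Then
$$z(B,p(\varphi))=p(\varphi)+h(B,\varphi)p^\perp(\varphi),$$
where $h$ is smooth and $\pi$-periodic in $\varphi$. Our criterion is that, for some $c_0>0$,
$$\big|(z(J,d)\cdot u)\,(z(J,u)\cdot d)\big|\le1-c_0\sin^2\angle(u,d)\quad\text{for all unit }u,d. \tag{11}$$

Suppose that $r_k=0$. An update along $p(\varphi')$ then takes the error matrix $w\,p^\perp(\varphi)^\top$ to $\rho\,w\,p^\perp(\varphi')^\top$, where
$$\rho=\rho(w;\varphi,\varphi')=\cos\Delta-h\big(J(I+w\,p^\perp(\varphi)^\top),\varphi'\big)\sin\Delta,\qquad\Delta=\varphi'-\varphi .$$
For $w=\lambda p(\psi)$, with $\lambda$ small and of either sign, the multiplier for the round trip $\psi\to\psi+\Delta\to\psi$ is
$$R(\lambda,\psi,\Delta)=\rho_1\,\rho(\rho_1w;\psi+\Delta,\psi),\qquad\rho_1=\rho(w;\psi,\psi+\Delta). \tag{12}$$
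At $\lambda=0$, this is the product in (11) with $u=p(\psi)$ and $d=p(\psi+\Delta)$. At $\Delta=0$, we have $R=1$ and $\partial_\Delta R=0$ for every $\lambda$. Therefore
$$R(\lambda,\psi,\Delta)=R(0,\psi,\Delta)+O(|\lambda|\Delta^2). \tag{13}$$

The following lemma takes the place of a bounded deterioration theorem.

LEMMA 3.4. *Assume (11). For small $w$, there is a function $U(w,\varphi)$ such that*
$$c\|w\|^2\le U(w,\varphi)\le C\|w\|^2,\qquad |U(w,\varphi)-U(w',\varphi)|\le C(\|w\|+\|w'\|)\|w-w'\|,$$
*and, whenever $|\Delta|\le\pi/2$,*
$$U(\rho w,\varphi')\le U(w,\varphi)-cb^2+Cbm, \tag{14}$$
*where $b=\|w\||\sin\Delta|$ and $m=\min\{|w\cdot p^\perp(\varphi)|,\,|w\cdot p^\perp(\varphi')|\}$.*

PROOF. Fix a small $\theta>0$. For $w=\lambda p(\psi)$, define
$$U(w,\varphi)=\lambda^2V(\lambda,\psi,\varphi),\qquad V=\rho(w;\varphi,\psi)^2+\theta\sin^2(\varphi-\psi).$$
This is unchanged when $(\lambda,\psi)$ is replaced by $(-\lambda,\psi+\pi)$. The function $V$ is smooth and periodic in the angles. It is positive, because $\rho^2=1$ when the sine vanishes. The bounds on $U$ follow, as does $\nabla_wU=O(\|w\|)$.

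We have $U(\rho w,\varphi')-U(w,\varphi)=\lambda^2\Theta$, where
$$\Theta=\rho^2V(\rho\lambda,\psi,\varphi')-V(\lambda,\psi,\varphi).$$
If $\varphi'=\psi$, then $\Theta=-\theta\sin^2\Delta$. If $\varphi=\psi$, then (11) and (13) give
$$\Theta=R^2-1+\theta\rho^2\sin^2\Delta\le-c\sin^2\Delta$$
for small $\theta$ and $\lambda$.

In general, $\Theta$ is smooth and vanishes when $\Delta=0$. Shifting both $\varphi$ and $\varphi'$ by $\alpha$ therefore changes it by $O(|\alpha||\Delta|)$. Since $\psi$ may be chosen modulo $\pi$, a shift with $|\lambda\alpha|\le\pi m/2$ produces one of the two preceding cases. This proves (14). ∎

The last term of (14) can be positive for arbitrary directions. We control it by using the fact that the directions are generated by the method.

THEOREM 3.5. (PLANAR CRITERION). *Let $n=2$, let $f$ satisfy (1), and let a smooth rule satisfy (11). Then (7) holds for all sufficiently small $\eta$.*

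PROOF. Choose the signs of the $\sigma_k$ so that $p_k=p(\varphi_k)$ and $\Delta_k=\varphi_k-\varphi_{k-1}\in[-\pi/2,\pi/2]$. For $k\ge1$, put
$$w_k=E_kp_{k-1}^\perp,\qquad \rho_k=\rho(w_k;\varphi_{k-1},\varphi_k),\qquad b_k=\|w_k\||\sin\Delta_k|,$$
$$m_k=\min\{|w_k\cdot p_{k-1}^\perp|,\,|w_k\cdot p_k^\perp|\}.$$
If the run ends at $x_k$, put $m_k=0$.

Assume inductively that $x_k\neq0$ and $\|E_k\|\le L\eta$ for $k\le N$. We shall choose $L\ge1$ first, and then take $\eta$ so that $L\eta$ is small. The constants below do not depend on $L$ or $N$. By Lemma 3.1 and (10), $e_k\le2^{-k}\eta$ and $\|E_{N+1}\|\le CL\eta$.

Let $1\le k\le N$. By (10), $E_k=w_k(p_{k-1}^\perp)^\top+O(e_{k-1})$. Hence
$$w_{k+1}=\rho_kw_k+O(e_{k-1}),\qquad a_k=-w_k\sin\Delta_k+O(e_{k-1}). \tag{15}$$

Suppose that $x_{k+1}\ne0$. We have $(I+E_{k+1})s_{k+1}=-\sigma_ka_k$ and $E_{k+1}=\rho_kw_k(p_k^\perp)^\top+O(e_{k-1})$. Thus
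$$\frac{s_{k+1}}{\sigma_k}=\frac{w_k\sin\Delta_k}{1+\rho_k\,w_k\cdot p_k^\perp}+O(e_{k-1}).$$
The left side is orthogonal to $p_{k+1}^\perp$, so $|\sin\Delta_k|\,|w_k\cdot p_{k+1}^\perp|\le Ce_{k-1}$. Together with (15), this gives
$$b_km_{k+1}\le CL\eta\,e_{k-1}. \tag{16}$$
This also holds if $x_{k+1}=0$.

Next, $|\rho_k-1|\le C|\sin\Delta_k|$ and $|w_k\cdot p_k^\perp|\le m_k+b_k$. Therefore
$$m_{k+1}\le|w_{k+1}\cdot p_k^\perp|\le m_k+Cb_k+Ce_{k-1}.$$
Multiplying by $2m_{k+1}$ and using (16), we obtain
$$m_{k+1}^2-m_k^2+(m_{k+1}-m_k)^2=2m_{k+1}(m_{k+1}-m_k)\le CL\eta\,e_{k-1}.$$
Since $m_1\le C\eta$, summation yields
$$\sum_{k=1}^N(m_{k+1}-m_k)^2\le CL\eta^2. \tag{17}$$

Let $U_k=U(w_k,\varphi_{k-1})$. By Lemma 3.4, (15) and (16),
$$\begin{aligned}
U_{k+1}&\le U_k-cb_k^2+Cb_k|m_{k+1}-m_k|+CL\eta\,e_{k-1}\\
&\le U_k-\tfrac c2b_k^2+C(m_{k+1}-m_k)^2+CL\eta\,e_{k-1}.
\end{aligned}$$
Sum this inequality and use (17), $U_1\le C\eta^2$, $\|a_0\|\le C\eta$ and (15). We find
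$$\|E_{N+1}\|^2+\sum_{k=0}^N\|a_k\|^2\le C_1L\eta^2 .$$
The choice $L=\max\{1,C_1\}$ closes the induction. Lemma 3.2 completes the proof. ∎

### Construction of Recurrent Runs

We return to arbitrary $n$ and an arbitrary rule. A step $s$, with old and new residuals $g$ and $g_+$, satisfies
$$Bs=-g,\qquad B_+=B+g_+\,z(B,s,\|g_+\|/\|g\|)^\top. \tag{18}$$
Call the step *reversible* if, with $s$ fixed, (18) has a continuous solution $(B,g)$ as a function of $(B_+,g_+)$ near the given values, passing through the given $(B,g)$.

To solve (18), put $g=g_+-B_+s$ and solve the second equation for $B$. The first equation then follows from $z\cdot s=1$. By the contraction principle, a step is reversible if $g_+=0$, or if $\|B-J\|$ and $\|g_+\|/\|s\|$ are small. For a smooth rule, it is also reversible if the derivative of
$$B\mapsto B+g_+z(B,s)^\top \tag{19}$$
is nonsingular.

A *cycle* is a finite run on $x\mapsto Jx$ that ends at $0$ and has distinct iterates, nonsingular matrices and reversible steps. Multiplying all its iterates by a positive number gives a cycle with the same matrices.

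LEMMA 3.6. *Let cycles $\mathcal C_1,\mathcal C_2,\dots$ be selected successively, each starting with the final matrix of its predecessor. There are numbers $\nu_j\in(0,2^{-j}]$, with $\nu_j$ depending only on $\mathcal C_1,\dots,\mathcal C_j$, that have the following property.*

*Suppose that, for each $j$, the first point of $\mathcal C_{j+1}$ has norm at most $\nu_j$, and each of its other points has norm at most $\nu_j$ or at least $1/\nu_j$. List the states of the cycles as $(\bar x_k,\bar B_k)$, omitting their final states. Then there are a $C^\infty$ diffeomorphism $f$ of $R^n$, with $f(0)=0$ and $f'(0)=J$, and an infinite run on $f$ such that*
$$\|x_k-\bar x_k\|/\|\bar x_k\|\to0,\qquad\|B_k-\bar B_k\|\to0.$$

PROOF. Let $s_k$ be the step taken from $\bar x_k$ in its cycle, and let $N_j$ be the number of steps in the first $j$ cycles.

When a cycle is selected, surround its points $\bar x_k$ by closed balls that avoid $0$, one another, and all earlier balls. This is possible if the preceding $\nu_j$ was small enough. Choose a smooth function $\chi_k$, supported in the $k$th ball and equal to $1$ near $\bar x_k$. Choose $0<\epsilon_k\le2^{-k-1}\min\{1,\|\bar x_k\|,\|J\bar x_k\|\}$ so that:

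* $\chi_k=1$ within distance $\epsilon_k$ of $\bar x_k$;
* all matrices within distance $\epsilon_k$ of $\bar B_k$ are nonsingular;
* $\|J^{-1}\|(1+\|J\|)\,\epsilon_k\|\chi_k\|_{C^{k+1}}\le2^{-k-2}$.

We define $(B_k^j,g_k^j)$ for $k\le N_j$ by starting at $(\bar B_{N_j},0)$ and reversing the steps $s_{N_j-1},\dots,s_0$. Here $\bar B_{N_j}$ is the final matrix of $\mathcal C_j$. For $j=1$, this reproduces $\mathcal C_1$.

Suppose that the construction is defined for $j$. The composite backward maps are then defined and continuous near $(\bar B_{N_j},0)$. Reversing $\mathcal C_{j+1}$ leads exactly to $(\bar B_{N_j},J\bar x_{N_j})$. Hence, for small enough $\nu_j$, the construction is defined for $j+1$, and
$$\|B_k^{j+1}-B_k^j\|+\|g_k^{j+1}-g_k^j\|\le2^{-j}\epsilon_k\qquad(k<N_j).$$
We also require $\nu_j\le2^{-j}\epsilon_k$ for $k<N_j$.

As $j\to\infty$, these pairs converge to limits $(B_k,g_k)$ within $\epsilon_k$ of $(\bar B_k,J\bar x_k)$. By continuity, consecutive limits satisfy (18) with the step $s_k$.

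For an index $k$ belonging to $\mathcal C_j$, put
$$x_k=\bar x_k+\sum_{i\ge j}\bar x_{N_i}.$$
Then $\|x_k-\bar x_k\|\le\epsilon_k$. Also $x_{k+1}=x_k+s_k$, including at the ends of cycles. Finally, set
$$f(x)=Jx+\sum_k\chi_k(x)(g_k-Jx_k).$$
The series converges in every $C^m$ norm, and each term vanishes near $0$. Thus $f(0)=0$ and $f'(0)=J$. We have $\|J^{-1}f'-I\|\le1/2$ everywhere, so $f$ is a diffeomorphism. Since $f(x_k)=g_k$, the pairs $(x_k,B_k)$ form a run on $f$. ∎

All our cycles have at most three steps. Fix a unit vector $u$, and write $B_v=J(I+uv^\top)$. Given $v\perp u$ and $d\ne0$, start from $B_v$ and $x_0=-d-(v\cdot d)u$. The first step is $d$. Let $z_d$ and $z_u$ be the values of the rule in the first two updates, evaluated at $s=d$ and $s=u$. Direct substitution gives
$$\begin{aligned}
x_1&=-(v\cdot d)u,& v_1&=v-(v\cdot d)z_d,&\beta&=v_1\cdot u,\\
x_2&=\frac{\beta}{1+\beta}\,x_1,& T_dv&=v_1-\beta z_u,& x_3&=0.
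\end{aligned} \tag{20}$$
The successive matrices are $B_v$, $B_{v_1}$ and $B_{T_dv}$, and $T_dv\perp u$. We need $\beta\neq-1$, and we stop early if an iterate is zero.

The iterates are distinct, because $x_0$ is not parallel to $u$ when $v\cdot d\ne0$. By the remarks following (18), there is $\delta_1\in(0,1)$ such that (20) is a cycle for every $d$ whenever $\|v\|\le\delta_1$.

LEMMA 3.7. *Let $n=2$, let the rule be smooth, and fix $\psi$. Let $\Lambda$ be one of $(0,\infty)$, $(-\infty,0)$ and their union. Suppose that for every sufficiently small $\lambda\in\Lambda$ there is $\Delta$ with*
$$|R(\lambda,\psi,\Delta)|>1,\qquad\lambda R(\lambda,\psi,\Delta)\in\Lambda.$$
*Then some $C^\infty$ map with $f(0)=0$ and $f'(0)=J$ has a recurrent run with $e_k\to0$ and $\limsup e_{k+1}/e_k>0$. In particular, this happens if the left side of (11) exceeds $1$ for some $u,d$.*

PROOF. In (20), take $u=p(\psi)$, $v=\lambda p^\perp(\psi)$ and $d=p(\psi+\Delta)$. The cycle replaces $\lambda$ by $\lambda R$. Let $L\ge1$ bound $|R|$ for $|\lambda|\le\delta_1$, and fix a small $\lambda_0\le\delta_1/L$.

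On each compact subset of $\Lambda\cap[-\lambda_0,\lambda_0]$, continuity allows $|R|$ to be kept uniformly above $1$. From any small $\lambda\in\Lambda$, finitely many cycles therefore lead to $\lambda\in\Lambda$ with $\lambda_0<|\lambda|\le\delta_1$.

The factor $\rho_1$ in (12) equals $1$ at $\Delta=0$ and $-1$ at $\Delta=\pi$. Hence $R$ has a first positive zero $\Delta_0<\pi$. As $h$ is bounded, $\sin\Delta_0\ge c$. A cycle with $\Delta$ slightly below $\Delta_0$ leads to an arbitrarily small element of $\Lambda$, and its first step has $\|x_1\|/\|x_0\|\ge c\lambda_0$.

Alternate these two operations, with the small values tending to zero. Scale each cycle $\mathcal C_{j+1}$ into the ball of radius $\nu_j$ and apply Lemma 3.6. ∎

### Convergence of the Method with the Convex Update

THEOREM 3.8. (THE PLANAR THRESHOLD). *Let $n=2$ and $\kappa=\|J\|\|J^{-1}\|$. If $\kappa<\kappa_*$, the convex update satisfies (7) for every $f$ obeying (1) and all sufficiently small $\eta$. If $\kappa\ge\kappa_*$, it is not locally superlinear at $J$, even for $C^\infty$ maps.*

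PROOF. With $p=p(\varphi)$, put
$$t=\frac{Bp\cdot Bp^\perp}{\|Bp\|^2},\qquad y=t^2,\qquad X=\frac{(\det B)^2}{\|Bp\|^4}.$$
In the basis $p,p^\perp$,
$$B^\top B=\|Bp\|^2\begin{pmatrix}1&t\\ t&X+y\end{pmatrix}.$$
It follows that $h=t/(1+t^2)$ and $\partial_\varphi t=X-1-y$. Thus
$$G(B,\varphi):=1+\partial_\varphi h+h^2=\frac{2y^2+3y-(y-1)X}{(1+y)^2}. \tag{21}$$
For $B=J$, the trace and determinant give
$$(\kappa+1/\kappa)^2=(1+y+X)^2/X. \tag{22}$$
Conversely, every pair $X>0$, $y\ge0$ satisfying (22) occurs at some angle. Indeed, symmetric $2\times2$ matrices with equal eigenvalues are conjugate by a rotation.

By (21), $G\le0$ exactly when $y>1$ and
$$X\ge X_0(y):=\frac{y(2y+3)}{y-1}.$$
Since $X_0(y)>1+y$, the right side of (22) increases with $X$ in this range. Its value at $X_0(y)$ is the function minimized in (6). That function tends to infinity at both ends of $(1,\infty)$, and its critical points satisfy
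$$6y^4-21y^2-7y-3=0.$$
This polynomial has exactly one positive root $y_*$, and $2<y_*<2.1$.

*The case $\kappa<\kappa_*$.* Here $G(J,\varphi)>0$ for all $\varphi$. The function $h(J,\cdot)$ is odd about an eigendirection of $J^\top J$. Therefore
$$N(\varphi)=\exp\int_0^\varphi h(J,\alpha)\,d\alpha$$
is $\pi$-periodic, and $N''+N=GN\ge c>0$. For $|\Delta|\le\pi$, variation of constants gives
$$\begin{aligned}
N(\varphi-\Delta)-N(\varphi)\big(\cos\Delta-h(J,\varphi)\sin\Delta\big)
&=\int_0^\Delta\sin(\Delta-\alpha)\,(N''+N)(\varphi-\alpha)\,d\alpha\\
&\ge c(1-\cos\Delta).
\end{aligned}$$
By periodicity, the inequality holds for every $\Delta$. Using it also at $\Delta+\pi$, we obtain
$$N(\varphi')\,|\rho(0;\varphi,\varphi')|\le N(\varphi)\big(1-c\sin^2(\varphi'-\varphi)\big).$$
Multiplying by the same inequality with $\varphi$ and $\varphi'$ interchanged proves (11). Theorem 3.5 applies.

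*The case $\kappa\ge\kappa_*$.* Choose $\psi$ at which $J$ has $y=y_*$ and $X\ge X_0(y_*)$. Let $t_0\ne0$ be the corresponding value of $t$. Take $u=p(\psi)$ and $v=\lambda p^\perp(\psi)$. At the angle $\psi$, the matrix $B_v$ has the same $X$ as $J$, and $t=t_0+\lambda$.

In the cycle with $d=p(\psi+\Delta)$,
$$v_1=\lambda(1-h\Delta)p^\perp(\psi)-\lambda\Delta u+O(\Delta^2),\qquad h=\frac t{1+t^2}.$$
The value of $t$ for $B_{v_1}$ at $\psi$ is therefore
$$\frac{t_0+v_1\cdot p^\perp(\psi)}{1+v_1\cdot u}=t+\frac{\lambda t^3}{1+t^2}\Delta+O(\Delta^2).$$
Expanding (12) gives
$$R=1-\Big(G(B_v,\psi)-\partial_\Delta h(B_{v_1},\psi)\big|_{\Delta=0}\Big)\Delta^2+O(\Delta^3)
=1-\frac{\Gamma(\lambda)}{(1+y)^2}\Delta^2+O(\Delta^3),$$
where $y=(t_0+\lambda)^2$ and
$$\Gamma(\lambda)=2y^2+3y-(y-1)X+\frac{(y-1)\lambda t^3}{1+y}.$$
If $\kappa>\kappa_*$, then $\Gamma(0)<0$. If $\kappa=\kappa_*$, then $\Gamma(0)=0$ and
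$$\frac{\Gamma'(0)}{t_0}=4(y_*-1)-\frac{10}{y_*-1}+\frac{y_*(y_*-1)}{1+y_*}<0.$$
In either case, $\Gamma(\lambda)<0$ for all small $\lambda$ of one sign. For each such $\lambda$, we have $R>1$ when $\Delta\neq0$ is small. Lemma 3.7 applies. ∎

Now let $n\ge3$. Take $u$ to be a unit eigenvector of $J^\top J$, and let $\Omega=u^\perp\setminus\{0\}$. This set is connected. We need two lemmas about the convex update.

LEMMA 3.9. *For every $v\in\Omega$, the vectors $z(B_v,d)$ with $0\ne d\perp v$ span $R^n$.*

PROOF. Let $M=B_v^\top B_v$. Since
$$u\cdot Mv=Ju\cdot(Jv+\|v\|^2Ju)=\|v\|^2\|Ju\|^2\neq0,$$
$v$ is not an eigenvector of $M$.

Suppose that $w\ne0$ is orthogonal to all the stated vectors. On $H=v^\perp$, define the polynomials
$$P=\|d\|^2,\quad Q=\|Md\|^2,\quad S=d\cdot Md,\quad \ell=w\cdot d,\quad \ell_1=w\cdot Md.$$
Clearing denominators in (4) and (5) gives
$$(PQ-S^2)\ell+PS\ell_1=0. \tag{23}$$
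If $\ell=0$ on $H$, then $\ell_1=0$. Both $w$ and $Mw$ are then multiples of $v$, which is impossible.

Hence $\ell\ne0$. Since $\dim H\ge2$, the polynomial $P$ is irreducible over the reals. By (23), it divides $S^2\ell$, so $S=\alpha P$ for a constant $\alpha$. By polarization,
$$Md=\alpha d+\ell_2(d)\,v/\|v\|\qquad(d\in H)$$
for a linear form $\ell_2$. Thus $Q=\alpha^2P+\ell_2^2$, and (23) becomes $\ell_2^2\ell=-\alpha P\ell_1$. Irreducibility forces $\ell_2=0$. Then $H$ is invariant under $M$, so $v$ is an eigenvector, again a contradiction. ∎

LEMMA 3.10. *Any point of $\Omega$ can be taken to any other by finitely many cycles (20).*

PROOF. Consider $1+\beta$ and the Jacobian determinants of (19) for the first two steps of (20). The latter belong to the maps
$$B\mapsto B-(v\cdot d)Ju\,z(B,d)^\top\ \text{ at }B_v,\qquad B\mapsto B-\beta Ju\,z(B,u)^\top\ \text{ at }B_{v_1}.$$
These three quantities are rational in $(v,d)$ and equal $1$ when $v\cdot d=0$. Whenever they are nonzero, (20) is a cycle.

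Fix $v\in\Omega$. The map $\Pi w=w-(w\cdot u)z(B_v,u)$ projects $R^n$ onto $u^\perp$. By Lemma 3.9, there are nonzero $d_1,\dots,d_{n-1}\perp v$ such that the vectors $\xi_i=\Pi z(B_v,d_i)$ form a basis of $u^\perp$.

For $v'\in\Omega$ near $v$ and small $\epsilon$, set
$$S_i^\epsilon(v')=T_dv',\qquad d=d_i+(\epsilon-v'\cdot d_i)\frac{v'}{\|v'\|^2}.$$
Here $v'\cdot d=\epsilon$, so these maps are given by cycles. By (20), $S_i^0$ is the identity and $\partial_\epsilon S_i^\epsilon(v)|_{\epsilon=0}=-\xi_i$. Hence
$$(v',\epsilon_1,\dots,\epsilon_{n-1})\mapsto\big(v',\,S_{n-1}^{\epsilon_{n-1}}\circ\cdots\circ S_1^{\epsilon_1}(v')\big)$$
is a local diffeomorphism at $(v,0)$. Any two points near $v$ can therefore be reached from each other. The classes of mutually reachable points are open, and $\Omega$ is connected, so there is only one class. ∎

THEOREM 3.11. *Let $n\ge3$, and let $J$ be any nonsingular matrix. For each of the following properties, there is a $C^\infty$ diffeomorphism $f$, with $f(0)=0$ and $f'(0)=J$, on which the convex update has a recurrent run with that property:*

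(a) *$e_k\to0$ and $\limsup e_{k+1}/e_k=\infty$;*

(b) *$\limsup e_k=\infty$.*

PROOF. Fix $v\in\Omega$ with $\|v\|=5$, and consider unit vectors $d$. In (20), $\beta=-(v\cdot d)(z_d\cdot u)$. This is zero at $d=u$. At $d=(u+v/5)/\sqrt2$, (9) gives $z_d\cdot u\ge1/(2\sqrt2)$, so $\beta\le-5/4$. Thus $\beta=-1$ at some unit vector $d_0$.

The three rational functions in the proof of Lemma 3.10, and also $T_dv$, are nonzero when $d\perp v$. They depend only on the direction of $d$. Hence the unit vectors $d$ that give a cycle with $T_dv\in\Omega$ are dense in the sphere. As $d\to d_0$ through this set,
$$\|x_0\|,\|x_1\|\le6,\qquad\|x_2\|\to\infty.$$

For $i=1,2,\dots$, use Lemma 3.10 to move to a point of $\Omega$ of norm less than $1/i$, and then to $v$. Follow this by one cycle with $d$ near $d_0$. Scale each of the other cycles into the ball required by Lemma 3.6.

For (a), choose $d$ so that $\|x_2\|/\|x_1\|\ge i$, and then scale this cycle into the required ball as well. For (b), if the required radius is $\nu_j$, first fix the scale $\nu_j/6$, and then choose $d$ so that the scaled point $x_2$ has norm at least $1/\nu_j$. In both cases, Lemma 3.6 gives the result. ∎

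The theorem includes $J=I$, where $z(J,s)$ is exactly Broyden's vector. In that case the failure is caused entirely by the dependence of the rule on $B$.

### Comparison of the Caps

THEOREM 3.12. *Let $n\ge3$, and let $\omega$ be a cap. The capped rule is locally superlinear at every nonsingular $J$ if and only if $\omega(q)=O(q)$ as $q\to0$.*

PROOF. Sufficiency is Theorem 3.3. Suppose that $\limsup_{q\to0}\omega(q)/q=\infty$. Take $J=\operatorname{diag}(1,2,1,\dots,1)$, let $u$ be the third coordinate vector, and regard $p(\varphi)$ as a vector in the first coordinate plane.

Use (20) with $v=\lambda p^\perp(\varphi)$, $0<\lambda\le\delta_1$, and $d=p(\varphi+\Delta)$. All vectors stay in the span of the first three coordinate vectors, so $T_dv$ lies in the first coordinate plane. Since
$$B_v^\top B_vd=J^\top Jd+(v\cdot d)(u+v),$$
we have
$$z_d=d+\mu\,t(\varphi)p^\perp(\varphi+\Delta)+O(\Delta),\qquad t(\varphi)=\frac{3\sin\varphi\cos\varphi}{1+3\sin^2\varphi}.$$
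In particular, $\beta=O(\lambda\Delta^2)$. The cycle therefore acts by
$$\varphi\mapsto\varphi+\Delta+O(\Delta^2),\qquad\log\lambda\mapsto\log\lambda-\mu\,t(\varphi)\Delta+O(\Delta^2). \tag{24}$$

Restrict $\lambda$ to a compact subinterval of $(0,\delta_1]$. The first residual ratio is $q=\lambda|\sin\Delta|/\|B_vd\|$. Every small $q>0$ is attained with either sign of $\Delta$, with $|\Delta|$ comparable to $q$. Moreover, $\mu=\omega(q)$ for small $q$, because $\hat\mu$ is bounded away from zero.

Let $A=\int_{\pi/6}^{\pi/3}t(\varphi)\,d\varphi>0$. By (24), moving $\varphi$ across $[\pi/6,\pi/3]$ with a fixed $q$ changes $\log\lambda$ by $\mp A\omega(q)+O(q)$, according to the direction of travel.

Choose $q$ small with $\omega(q)/q$ large. Then choose $q'>0$ with $\omega(q')+q'$ much smaller than $\omega(q)$. Travel in one direction with $q$ and in the other with $q'$. This changes $\log\lambda$ by an amount of either prescribed sign, whose modulus lies between $A\omega(q)/2$ and $2A\omega(q)$. By repetition, $\lambda$ can be brought within a factor of two of any prescribed value in $(0,\delta_1/8]$. Cycles with sufficiently small $q$ also bring $\varphi$ back to this interval from any angle, with an arbitrarily small change of $\log\lambda$.

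Alternate between values of $\lambda$ tending to zero and values within a factor of two of $\delta_1/8$. At each of the latter, insert one cycle with a fixed small $\Delta\neq0$. Its ratio $\|x_1\|/\|x_0\|$ is bounded below by a positive constant. After scaling, Lemma 3.6 gives a recurrent run with $\limsup e_{k+1}/e_k>0$. ∎

Theorems 3.3, 3.8 and 3.11 together show that the convex update is locally superlinear at $J$ exactly when $n=1$, or $n=2$ and $\|J\|\|J^{-1}\|<\kappa_*$. The negative results concern specially constructed maps and initial data. They do not conflict with the experiments in [4], and they make no assertion about typical runs.
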